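\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{The Price of Duplicate Removal\\ Without a Control Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In its ideal form, backpressure with adaptive redundancy (BWAR) deletes all duplicates of a packet as soon as one is delivered. This needs a control plane, and the practical form uses timeouts instead. We determine how well any such substitute can do in the worst case. We consider a lone packet and symmetric pairwise encounters that are i.i.d.\ over slots but may be correlated within a slot. We construct $N$-node networks in which ideal removal attains the minimum delay with $N^{o(1)}$ expected transmissions, while every policy without a control plane whose mean delay is within a factor $N^{o(1)}$ needs $N^{1-o(1)}$. Storage is separated by a factor $N^{1-o(1)}$ as well. This holds even if nodes know the encounter law and exchange unlimited control information for free when they meet. We also find the exact exponent. If the fastest route has at most $H$ hops with probability at least one half, and a sufficiently large constant factor in delay is allowed, then for fixed $H\ge2$ the worst-case factor in transmissions is $N^{1-1/\lfloor H/2\rfloor}$, up to $O(\log^3N)$. It is attained by timeouts that are computed from the encounter law and reset every second hop, together with one in-band acknowledgement.
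\end{abstract}

\section{Introduction}

Backpressure routing stabilizes all traffic in the interior of the capacity region~\cite{TE}, but it is slow when queues are nearly empty. Alresaini, Sathiamoorthy, Krishnamachari and Neely addressed this for encounter-based networks with BWAR~\cite{BWAR}, which fills idle transmission opportunities with duplicates. A packet that is alone in the network is then flooded, and its delay is as small as the encounters permit.

Duplicates must eventually be removed. Under \emph{ideal removal}, a separate control plane tells every node of a delivery at once. For networks that lack such a plane, \cite{BWAR} proposes a timeout and compares the two options by simulation. It leaves the design of energy-efficient variants and the distributed tuning of the timeout as future work.

In this paper, we ask how far that program can go. Earlier analyses of homogeneous networks are encouraging: a well-chosen timeout keeps buffers small~\cite{Buffer}, and open-loop forwarding can be asymptotically optimal~\cite{SAKS}. Moreover, when encounters are symmetric and i.i.d.\ over slots, an acknowledgement can return to the source as quickly as the packet came. One might therefore expect that timeouts and acknowledgements together replace the control plane at a modest cost.

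We show that they cannot, within the class of i.i.d.\ channel states for which BWAR was analyzed. The difficulty is that a node does not know how many other encounters took place in the slot in which it received its copy. It may be one of a few carriers, which must all replicate quickly. It may also be one of very many, in which case the packet is about to be delivered anyway. Ideal removal stops the node in the second case. Without it, the node has to treat both cases alike, and the resulting waste can be multiplied every two hops.

Our results concern a lone packet, which is the low-load regime that BWAR targets, and encounters that may be correlated within a slot. We make three contributions.

\begin{itemize}
\item For fixed $m\ge2$, we construct networks with routes of at most $2m$ hops in which BWAR with ideal removal makes $O(N^{1/m})$ expected transmissions. Every policy without a control plane whose mean delay is within a prescribed constant factor makes $\Omega(N)$ (Theorem~\ref{thm:lower}). Thus four hops already give a gap of order $\sqrt N$.

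\item We prove that this exponent is the worst possible. For every network whose fastest route has at most $2m+1$ hops with probability at least $1/2$, we give a timeout policy, tuned to the encounter law, that loses a constant factor in delay and $O(N^{1-1/m}\log^3N)$ in transmissions (Theorem~\ref{thm:upper}). Control messages are free in both theorems.

\item When the number of hops is unrestricted, the worst-case gap is $N^{1-o(1)}$ in both transmissions and storage, even if the delay may grow by a factor $N^{o(1)}$ (Corollary~\ref{cor:all}).
\end{itemize}

Section~\ref{sec:model} describes the model and the removal mechanisms. Section~\ref{sec:analysis} analyzes the new timeout policy, and Section~\ref{sec:lower} proves the lower bound. These two sections can be read independently. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Duplicate Removal With and Without a Control Plane}
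\label{sec:model}

We begin with the network and the ideal benchmark. We then define the policies that have no control plane, and describe one of them.

\subsection{Network Model}

There are $N\ge2$ nodes and time is slotted. The encounters of slot $t=1,2,\ldots$ form a random matching $G_t$, and the matchings are i.i.d.\ with an arbitrary law. In the notation of~\cite{BWAR}, $\theta_{ij}(t)=\theta_{ji}(t)=1$ for matched pairs and $\theta_{ij}(t)=0$ for all others. For a set $A$ of nodes, let $p(A,z)$ be the probability that node $z$ meets a member of $A$ in a given slot.

At time $0$ a source $s$ holds one indivisible packet for a destination $d$. A node can obtain a copy only by a transmission from a holder that it meets. We measure a policy by three quantities:
\begin{itemize}
\item its \emph{delay} $D$, the expected slot of the first delivery;
\item its \emph{energy} $E$, the expected number of transmissions of the packet;
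\item its \emph{storage} $M$, the expected sum over $t\ge0$ of the number of holders other than $d$ at the end of slot $t$.
\end{itemize}
Energy and storage include whatever is spent after delivery.

\emph{Flooding from $A$} is the process in which the nodes of $A$ are reached initially, and a node becomes reached when it meets a reached node. Let $F_t$ be the set reached from $\{s\}$ by the end of slot $t$, and let $T$ be the first slot with $d\in F_T$. We assume $\Ex T<\infty$. Tracing back from $d$ the encounters by which nodes were first reached gives the \emph{fastest route}. A network is an \emph{$H$-hop network} if this route has at most $H$ hops with probability at least $1/2$.

\subsection{BWAR with Ideal Removal}

Our benchmark is the variant BWAR-ID of~\cite{BWAR}, with the recommended parameters $q_{th}=D_{max}=1$. For a lone packet, the link from a holder to a non-holder has positive weight, and the sender keeps a duplicate. Two holders have nothing to exchange. Hence the packet is flooded until slot $T$, at the end of which all copies are deleted. The three measures are
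\begin{equation}
D^*=\Ex T,\quad E^*=\Ex|F_T|-1,\quad M^*=\Ex\sum_{t<T}|F_t| .
\end{equation}
No policy has delay below $D^*$. Also $E^*\ge1$ and $M^*\ge D^*\ge1$.

\subsection{In-Band Policies}

In an \emph{in-band policy}, each node has a state of unlimited size, which records among other things whether it holds the packet. The initial states are functions of a shared random seed $\xi$ that is independent of the encounters. The state of a node after slot $t$ is a function of $t$, $\xi$, its own identity and previous state, and the identity and previous state of its partner in $G_t$, if it has one. These functions may depend on $s$, $d$ and the encounter law.

Thus all nodes know that the packet exists, and two nodes that meet may exchange everything they know at no charge. The only restriction is that a node observes just its own encounters. The class contains BWAR with any timeout, Spray and Wait~\cite{SW}, and the anti-packet schemes studied in~\cite{ZNKT}.

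\subsection{Two-Hop Timeouts}
\label{sec:policy}

The following in-band policy is designed for an $H$-hop network. Its idea is to discard a copy once flooding would very likely have grown far beyond its usual size at delivery. Set
\[
k=\lceil8E^*\rceil,\qquad P=\lceil8D^*\rceil,\qquad L=\lceil\log_2(8N^2)\rceil .
\]
Let $y(A)$ be the least integer $y\ge0$ such that, with probability at least $1/2$, flooding from $A$ reaches more than $k$ nodes (counting $A$) within $y$ slots. If no $y<P$ has this property, put $y(A)=P$. Enlarging $A$ cannot increase $y(A)$, and $y(A)=0$ exactly when $|A|>k$.

The policy runs in consecutive rounds of $P$ slots. The source keeps the original, and starts each round by giving itself a working copy with hop count $0$. Every working copy has an \emph{expiry}, and is deleted at the end of that slot or of the round, whichever comes first. Its holder is an \emph{anchor} if the hop count is even and a \emph{helper} if it is odd.

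\begin{itemize}
\item An anchor $v$ created in slot $t$ sets $A=\{v\}$ and takes the expiry $t+Ly(A)$.
\item When this anchor meets a node $w\notin A$ in a later slot $t$, it adds $w$ to $A$. It then lowers its expiry to $t+Ly(A)$ if that is earlier, and offers $w$ a copy carrying the resulting expiry.
\item A helper keeps the expiry that it was given, and offers a copy to every node it meets.
\item An offer leads to a transmission exactly when the receiver has had no copy in this round, and either the receiver is $d$ or the new hop count is at most $H-1$. The destination does not forward the packet.
\end{itemize}

After the first delivery, $d$ floods a one-bit acknowledgement as control information. Only the source acts on it: it completes the current round, deletes the original and starts no further round. Observe that an anchor makes at most $k$ offers, because it expires when $|A|=k+1$.

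\section{Mathematical Analysis}
\label{sec:analysis}

A limit of $k$ offers per holder would let the number of copies grow by a factor $k$ at every hop. We show that two-hop timeouts allow roughly one such factor per \emph{two} hops.

\subsection{Counting the Nodes Met by a Set}

\begin{lemma}
\label{lem:fixed}
If $|A|\le k$, then $\sum_z\min\{1,y(A)p(A,z)\}\le9k$.
\end{lemma}

\begin{IEEEproof}
Write $y=y(A)\ge1$. Divide a window of $y-1$ slots into cycles, ending a cycle when the members of $A$ have met more than $k$ distinct nodes during it. At most $|A|$ nodes are met per slot, so at most $2k$ are met per cycle. By the definition of $y$, each cycle is completed inside the window with conditional probability less than $1/2$. Hence at most two cycles are begun on average, and at most $4k$ distinct nodes are met on average.

Node $z$ is met with probability
\[
1-(1-p(A,z))^{y-1}\ge\tfrac12\min\{1,(y-1)p(A,z)\}.
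\]
So the sum in the lemma, with $y-1$ in place of $y$, is at most $8k$. The last slot adds at most $\sum_zp(A,z)\le k$.
\end{IEEEproof}

The set of helpers grows in a way that may be correlated with their own encounters. The next lemma allows for this.

\begin{lemma}
\label{lem:growing}
Let $B_1\subseteq\cdots\subseteq B_w$ be random sets, with $B_t$ determined before slot $t$. Let $X$ count the nodes that meet a member of $B_t$ in slot $t$ for some $t\le w$. Then
\[
\Ex X\le1+(1+\ln N)\,\Ex\sum_z\min\{1,w\,p(B_w,z)\}.
\]
\end{lemma}

\begin{IEEEproof}
Fix $z$ and let $\zeta$ be the first slot in which it is counted. Put $h_t=p(B_t,z)$, $\Lambda_t=h_1+\cdots+h_t$ and $x=1+\ln N$. Since $\Lambda_t$ is determined before slot $t$,
\begin{align*}
\Pr(\zeta\le w,\ \Lambda_\zeta\le x)
&=\Ex\sum_{t\le w}h_t\mathbf 1\{\zeta\ge t,\ \Lambda_t\le x\}\\
&\le\Ex\min\{x,\Lambda_w\}\\
&\le x\,\Ex\min\{1,wh_w\}.
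\end{align*}
The process $\mathbf 1\{\zeta>t\}\exp(\Lambda_t)$ is a nonnegative supermartingale starting at $1$, because $(1-h)\exp(h)\le1$. If $\zeta\le w$ and $\Lambda_\zeta>x$, its value at time $\zeta-1$ exceeds $\exp(x-1)=N$. By the maximal inequality this has probability at most $1/N$. Summing over $z$ gives the claim.
\end{IEEEproof}

\subsection{Analysis of Two-Hop Timeouts}

\begin{lemma}
\label{lem:branch}
There is a number $K$, with $k\le K=O(k\log^3N)$, such that the helpers of any one anchor create at most $K$ anchors on average, conditionally on the history up to the creation of that anchor.
\end{lemma}

\begin{IEEEproof}
Let $v$ be the anchor and count slots from its creation. The value $y(A)$ starts at $Y=y(\{v\})$ and never increases. An \emph{epoch} is a maximal period in which $y(A)\ge1$ and $\lfloor\log_2y(A)\rfloor$ is constant. Assign each helper to the epoch in force just after it joins $A$. A helper that makes $y(A)=0$ expires at once and can be ignored.

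\emph{One epoch.} Condition on the history up to a slot $\sigma$ in which an epoch with $2^j\le y(A)<2^{j+1}$ begins. All of its helpers expire by slot $\sigma+w$, where $w=L2^{j+1}$. For $1\le t\le w$, let $B_t$ be the latest value taken by $A$ in this epoch before slot $\sigma+t$. This set contains every helper of the epoch that can transmit in that slot. We have $|B_w|\le k$ and $w\le2Ly(B_w)$. By Lemmas~\ref{lem:fixed} and~\ref{lem:growing}, the helpers of the epoch create on average at most
\begin{equation}
\label{eq:epoch}
1+18Lk(1+\ln N)
\end{equation}
anchors.

\emph{The number of epochs.} Let $J$ be the first slot in which $y(A)\le Y/N^4$, with $J=\infty$ if there is none. At most $4\log_2N+3$ epochs begin by slot $J$. A later epoch requires that $v$ meet a node outside $A$ within $LY/N^4$ slots after $J$. Call this event $Z$. It is impossible if $Y<N^4$, since then $v$ expires in slot $J$. So assume $Y\ge N^4$ and put $b=\lfloor Y/(4N)\rfloor$. Then $b\ge Y/(8N)\ge Y/N^4$.

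Let $\pi=\Pr(J\le b)$. On this event $y(A)\le b<P$ in slot $J$, and flooding from $v$ has reached all of $A$. Hence flooding from $v$ reaches more than $k$ nodes within $2b$ slots with probability at least $\pi/2$. Now $N$ disjoint windows of $2b$ slots fit into $Y-1$ slots. The definition of $Y$ therefore gives $(1-\pi/2)^N>1/2$, so $\pi\le2/N$.

If $b<J<\infty$, every node outside $A$ at time $J$ has failed to meet $v$ in the first $b$ slots. With $p_z=p(\{v\},z)$, we get
\begin{align*}
\Pr(Z,\ J>b)&\le\frac{LY}{N^4}\sum_zp_z(1-p_z)^b\\
&\le\frac{LY}{N^4}\cdot\frac Nb\le\frac{8L}{N^2}.
\end{align*}
A round has at most $N$ anchors. Thus epochs beyond the first $4\log_2N+3$ contribute at most $N\Pr(Z)\le2+4L$ on average. Adding the bound~\eqref{eq:epoch} for each of the others proves the lemma.
\end{IEEEproof}

\begin{theorem}
\label{thm:upper}
Let $H\ge2$ and $m=\lfloor H/2\rfloor$. For a lone packet in any $H$-hop network of Section~\ref{sec:model}, two-hop timeouts achieve
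\[
D\le72D^*,\qquad E=O\bigl(N^{1-1/m}\log^3N\bigr)\,E^*,
\]
and $M\le90NM^*$. The implied constant is absolute.
\end{theorem}

\begin{IEEEproof}
\emph{Success of a round.} Count slots from the start of the round. Call a computed value $t+Ly(A)$ \emph{premature} if $y(A)<P$ and flooding from $A$, run in the $Ly(A)$ slots after $t$, reaches at most $k$ nodes. These slots form $L$ independent windows of length $y(A)$, so this has conditional probability at most $2^{-L}$. At most $N^2$ values are computed in a round. Hence some value is premature with probability at most $1/8$.

By Markov's inequality, each of the events $T>P$ and $|F_T|>k$ has probability at most $1/8$. So with probability at least $1/2-3/8=1/8$, the fastest route has at most $H$ hops, $T\le P$, $|F_T|\le k$, and no value is premature. Assume all of this.

Every value $t+Ly(A)$ computed at a time $t<T$ is then at least $T$. This is clear if $y(A)=P$. Otherwise, since $A\subseteq F_t$ and the value is not premature, a value below $T$ would force $|F_T|>k$. So no copy expires before slot $T$. No node can obtain a copy earlier than it is reached by flooding. By induction along the fastest route, each of its nodes therefore obtains its first copy from its predecessor, in the same slot as under flooding. The round delivers the packet.

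\emph{Energy of a round.} By Lemma~\ref{lem:branch}, there are on average at most $K^j$ anchors with hop count $2j$, and at most $kK^j\le K^{j+1}$ helpers with hop count $2j+1$. Relays have hop count at most $H-1$, and $\lceil(H-1)/2\rceil=m$. Including the delivery, a round makes at most $HK^m$ transmissions on average. It also never makes more than $N$. Since $H\le3^m$,
\[
\min\{N,HK^m\}\le N^{1-1/m}(HK^m)^{1/m}\le3N^{1-1/m}K .
\]

\emph{The number of rounds.} Rounds use independent encounters, so the first successful one has mean index at most $8$. This gives $D\le8P\le72D^*$. Reversing the order of $t$ slots preserves their law and turns a time-respecting path from $s$ to $d$ into one from $d$ to $s$. Hence the travel time of the acknowledgement has the law of $T$, and at most $\Ex\lceil T/P\rceil\le2$ further rounds begin on average. Whether a round begins is decided by earlier slots. By Wald's identity, $E\le30N^{1-1/m}K$, where $K=O(E^*\log^3N)$. Finally, $M\le10NP\le90NM^*$.
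\end{IEEEproof}

\textbf{Remark:} For $H\le3$ the theorem replaces the control plane at a cost of only $O(\log^3N)$ in energy. The next section shows that no in-band policy can extend this to $H=4$.

\section{Model-based Lower Bound}
\label{sec:lower}

\subsection{The Surge Model}

Fix an integer $m\ge2$ and a delay factor $\beta\ge1$. Put
\[
\ell=m-1,\quad\tau=\lceil68\beta m\rceil,\quad\gamma=\tau^{2m},\quad c=\gamma^m .
\]
For $N\ge2c^2$, let $n=\lfloor(N/2)^{1/m}\rfloor$. Then $n\ge\gamma^2$ and $N/2^{m+1}\le n^m\le N/2$.

A \emph{star} consists of a \emph{hub} joined to $n$ \emph{spokes}. Take a complete $n$-ary tree with depths $0,\ldots,\ell$, and place a star at each vertex. Join the $i$th spoke of each star of depth less than $\ell$ to the hub of its $i$th child by an edge, called a \emph{bridge}. The result is again a tree. Stars of depth $\ell$, and their nodes, are called \emph{bottom} ones. The source is the hub of the root, and the destination is one further node. This uses at most $2n^m\le N$ nodes, and the remaining nodes never meet anyone.

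In each slot at most one of the following events occurs. An event of rate $r$ has probability $r/u$, where $u=3N$.

\begin{center}
\begin{tabular}{ll}
\hline
Event & Rate\\
\hline
A given spoke meets its hub & $1$\\
The ends of one given bridge meet & $\gamma/n$\\
Surge $j$, for a given $1\le j\le\ell$ & $1/\gamma$\\
A given spoke meets $d$ & $\gamma^{-\ell}/n$\\
A given hub meets $d$ & $\gamma^{-m}$\\
\hline
\end{tabular}
\end{center}

In \emph{surge} $j$, the two ends of every bridge leading into depth $j$ meet. These bridges form a matching. Every other event is a single encounter. When the event in the second row occurs, we say that the bridge \emph{fires}. The rates sum to at most $u$, so the law is well defined. We call $u$ consecutive slots a \emph{frame}.

The fastest route descends the tree and then moves to $d$. It always has at most $2\ell+2=2m$ hops.

\subsection{Performance of Ideal Removal}

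\begin{lemma}
\label{lem:ideal}
In the surge model,
\[
D^*\le34mu,\qquad E^*\le3cn,\qquad M^*\le2cnu .
\]
\end{lemma}

\begin{IEEEproof}
Let $U_t$ be the number of hubs in $F_t$ for $t<T$, and let $U_t=0$ afterwards. Given the past, the first delivery occurs in slot $t+1$ with probability at least $U_t/(cu)$. Summing over $t$ gives
\[
\Ex\sum_tU_t\le cu .
\]
Before delivery, a spoke can be reached only from its own hub. Hence $M^*\le(n+1)cu$. A new spoke is reached in slot $t+1\le T$ with conditional probability at most $nU_t/u$, so at most $cn$ spokes are reached on average. Each reached hub other than $s$ is the child of a distinct reached spoke. Thus $E^*\le2cn+1$.

For the delay, fix a window and a collection of distinct events from the table, and let $X$ count those that occur in the window. The events exclude one another within a slot, so the indicators of their occurrence are pairwise negatively correlated. Chebyshev's inequality gives
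\begin{equation}
\label{eq:cheb}
\Pr(X<\tfrac12\Ex X)\le4/\Ex X .
\end{equation}

Suppose $r$ hubs of some depth have been reached. In one frame each of their spokes meets its hub with probability at least $1/2$. By~\eqref{eq:cheb}, at least $rn/4$ spokes are reached, except with probability $8/n\le2/\gamma$. If the depth is less than $\ell$, then in the next $16$ frames the bridge of each such spoke fires with probability at least $1-\exp(-16\gamma/n)\ge8\gamma/n$. So at least $r\gamma$ hubs of the next depth are reached, except with probability $2/\gamma$.

Starting from $r=1$, we reach at least $n\gamma^\ell/4$ bottom spokes in $m+16\ell$ frames. They all miss $d$ in $16$ further frames with probability at most $\exp(-4)$. Altogether, delivery within $17m$ frames fails with probability at most $4m/\gamma+\exp(-4)\le1/2$. Repeating the argument from $s$ in successive windows gives $D^*\le34mu$.
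\end{IEEEproof}

\subsection{Performance of In-Band Policies}

We first show that timely delivery must often use a copy whose carriers cannot rule out a surge at any depth. We then show that the same copy is far more likely to be created when these surges really occur.

Let $v$ be a bottom spoke, and let $e_1,\ldots,e_\ell$ be the bridges on the path from $s$ to $v$. Given the events of slots $1,\ldots,t$, let $V_j$ be the set of nodes below $e_j$ that are connected to its lower end by hub--spoke edges and by bridges that fire in these slots. We say that $(v,t)$ is \emph{quiet} if, in slots $1,\ldots,t$,
\begin{enumerate}
\item[(a)] there is no surge;
\item[(b)] each $e_j$ fires exactly once, in a slot $t_j$, and $t_1<\cdots<t_\ell$;
\item[(c)] no node of $V_1$ meets $d$.
\end{enumerate}
For a given in-band policy, let $h(v,t)$ be the probability that $v$ holds the packet at the end of slot $t$. Let $q(v,t)$ be the probability that it does so and $(v,t)$ is quiet. Sums over $v$ below range over the bottom spokes.

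\begin{lemma}
\label{lem:quiet}
If $D\le\beta D^*$, then
\[
\sum_{t<\tau u}\sum_vq(v,t)\ge\frac{un\gamma^\ell}{4}.
\]
\end{lemma}

\begin{IEEEproof}
Consider only the first $\tau$ frames. By Lemma~\ref{lem:ideal} and Markov's inequality, the packet is delivered in them with probability at least $1/2$.

Call a star \emph{reachable} if every bridge on its path from the root fires. A \emph{visit} to a star is a meeting of one of its nodes with $d$. Visits to a given star have total rate at most $2\gamma^{-\ell}$. By a union bound over slots, prescribed events of rates $r_1,\ldots,r_i$ occur in distinct slots with probability at most $\prod_j(r_j\tau)$. In particular, the expected number of visits to reachable stars of depth $j$ is at most
\[
n^j(\gamma\tau/n)^j\cdot2\tau\gamma^{-\ell}=2\tau\gamma^{-\ell}(\gamma\tau)^j .
\]
For $j=\ell$ this equals $2\tau^{\ell+1}$, and its sum over $j<\ell$ is at most $4\tau^\ell/\gamma$. We exclude five events, using the same union bound.

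\begin{enumerate}
\item A surge occurs. This has probability at most $\ell\tau/\gamma$.

\item A reachable star of depth less than $\ell$ is visited. This has probability at most $4\tau^\ell/\gamma$.

\item The hub of a reachable bottom star meets $d$. This has probability at most $(\gamma\tau)^\ell\tau\gamma^{-m}=\tau^{\ell+1}/\gamma$.

\item A reachable bottom star is visited, and a bridge on its path fires twice. This has probability at most $2\tau^{\ell+1}\cdot\ell\gamma\tau/n\le2\ell\tau^{\ell+2}/\gamma$.

\item Two different slots contain visits to reachable bottom stars, possibly the same one, whose paths share their first bridge. Given the first star, at most $n^i$ choices of the second require exactly $i$ additional bridges, where $0\le i<\ell$. So the probability is at most $2\tau^{\ell+1}\cdot4\tau^\ell/\gamma$.
\end{enumerate}

The total is at most $16\ell\tau^{2\ell+1}/\gamma=16\ell/\tau\le1/4$. With probability at least $1/4$, the packet is therefore delivered and none of the five events occurs.

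In that case, let $v$ make the first delivery, in slot $t+1$. Its copy has travelled within the tree. By 1)--3), $v$ is a spoke of a reachable bottom star, and (a) holds. The copy crossed $e_1,\ldots,e_\ell$ in order, so 4) gives (b). The set $V_1$ consists of reachable stars below $e_1$, so 2) and 5) give (c). Hence $(v,t)$ is quiet. Slot $t+1$ is independent of the seed and the earlier slots, and $v$ meets $d$ in it with probability $1/(un\gamma^\ell)$. Therefore
\[
\frac14\le\sum_{t<\tau u}\sum_v\frac{q(v,t)}{un\gamma^\ell},
\]
as claimed.
\end{IEEEproof}

\begin{lemma}
\label{lem:swap}
For every in-band policy, bottom spoke $v$ and slot $t$,
\[
h(v,t)\ge(n/\gamma^2)^\ell\,q(v,t).
\]
\end{lemma}

\begin{IEEEproof}
Fix the seed $\xi$. Let $\omega$ be a sequence of outcomes for slots $1,\ldots,t$ in which $(v,t)$ is quiet. Form $\omega'$ by replacing, for each $j$, the firing of $e_j$ in slot $t_j$ by surge $j$. We claim that $v$ ends in the same state under $\omega$ and $\omega'$.

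Define the sets $V_j$ from $\omega$, and let $V_0$ be the set of all nodes. Then $V_0\supseteq V_1\supseteq\cdots\supseteq V_\ell\ni v$, and both ends of $e_j$ lie in $V_{j-1}$. Put $t_0=0$ and $t_{\ell+1}=t+1$. We show by induction on $i$ that, for $t_j\le i<t_{j+1}$, each node of $V_j$ has the same state after slot $i$ in the two runs.

For $j=0$ the runs are identical. Consider slot $t_j$ with $j\ge1$. The only bridge into depth $j$ that touches $V_j$ is $e_j$. So in both runs the lower end of $e_j$ meets the upper end, and no other node of $V_j$ meets anyone. All these nodes lie in $V_{j-1}$, where the previous states agree. The new states on $V_j$ therefore agree.

In a slot with $t_j<i<t_{j+1}$, the two runs have the same outcome. No encounter in it joins $V_j$ to its complement. Indeed, there is no surge, $e_j$ does not fire again, $d$ meets no node of $V_j$, and every other possible encounter touching $V_j$ lies inside $V_j$ by definition. So the states on $V_j$ continue to agree, which proves the claim.

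For fixed $(v,t)$ the map $\omega\mapsto\omega'$ is injective, because the surges of $\omega'$ mark the changed slots. It multiplies the probability of the sequence by
\[
\left(\frac{1/\gamma}{\gamma/n}\right)^{\ell}=(n/\gamma^2)^\ell .
\]
Sum over the quiet sequences at whose end $v$ holds the packet, and average over $\xi$.
\end{IEEEproof}

\begin{theorem}
\label{thm:lower}
Let $m\ge2$ be an integer, $\beta\ge1$, $c=\lceil68\beta m\rceil^{2m^2}$ and $N\ge2c^2$. There is an $N$-node network with i.i.d.\ matchings, whose fastest route always has at most $2m$ hops, with the following property for a lone packet. BWAR with ideal removal has $E^*\le3cN^{1/m}$, whereas every in-band policy with $D\le\beta D^*$ has
\[
E\ge\frac Nc\qquad\text{and}\qquad M\ge\frac{N^{1-1/m}}{2c^2}\,M^* .
\]
\end{theorem}

\begin{IEEEproof}
Take the surge model. The bound on $E^*$ is in Lemma~\ref{lem:ideal}. Lemmas~\ref{lem:quiet} and~\ref{lem:swap} give
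\begin{equation}
\label{eq:main}
\sum_{t<\tau u}\sum_vh(v,t)\ge\frac{un^m}{4\gamma^\ell}\ge\frac{uN}{2^{m+3}\gamma^\ell}\ge\frac{\tau uN}{c},
\end{equation}
where the last step uses $2^{m+3}\tau\le\gamma$. The left side is at most $M$, and $M^*\le2cuN^{1/m}$. This gives the storage bound. A bottom spoke that ever holds the packet has received a transmission, and it is counted in at most $\tau u$ slots. So the left side of~\eqref{eq:main} is also at most $\tau uE$.
\end{IEEEproof}

\textbf{Remark:} The proof shows that at least $N/c$ distinct nodes receive the packet on average. Hence at least $N/(2c)$ do so with probability at least $1/(2c)$. For fixed $m$ and $\beta$, a constant fraction of the network is thus flooded with constant probability. The constant $c$ is very large and we have not optimized it, so the result should be read as a scaling law.

\subsection{The Price of Duplicate Removal}

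For a network, consider the infimum of $E/E^*$ over in-band policies with $D\le\beta D^*$. Let $\Pi(N,H,\beta)$ be the supremum of this quantity over $H$-hop networks with $N$ nodes.

\begin{corollary}
For fixed $H\ge2$ and $\beta\ge72$, with $m=\lfloor H/2\rfloor$,
\[
\Omega(N^{1-1/m})\le\Pi(N,H,\beta)\le O(N^{1-1/m}\log^3N).
\]
\end{corollary}

\begin{IEEEproof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. For $m=1$, the lower bound is given by a network in which only $s$ and $d$ meet.
\end{IEEEproof}

\begin{corollary}
\label{cor:all}
For any delay factor $1\le\beta=N^{o(1)}$, there are networks with $E^*=N^{o(1)}$ in which every in-band policy with $D\le\beta D^*$ has $E\ge N^{1-o(1)}$ and $M\ge N^{1-o(1)}M^*$. Conversely, every network of Section~\ref{sec:model} has an in-band policy with $D\le72D^*$, $E\le10N$ and $M\le90NM^*$.
\end{corollary}

\begin{IEEEproof}
In Theorem~\ref{thm:lower}, let $m\to\infty$ slowly enough that $\log c=2m^2\log\lceil68\beta m\rceil=o(\log N)$. For the converse, use two-hop timeouts with $H=N$. They run at most ten rounds on average, with at most $N$ transmissions in each.
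\end{IEEEproof}

\section{Related Work}
\label{sec:related}

Backpressure is due to Tassiulas and Ephremides~\cite{TE}, and epidemic routing to Vahdat and Becker~\cite{VB}. The comparison of ideal removal with timeouts that we study comes from~\cite{BWAR}, where it is made by simulation in a cell-partitioned network. Smith and Hassibi~\cite{SH} use a similar removal rule, driven by acknowledgements from the final destination, to reach the cut-set rate of erasure networks without coding.

Closest to our question are studies of the resources used by epidemic routing. Small and Haas~\cite{SmallHaas} examine tradeoffs between resources and delay. Zhang \emph{et al.}~\cite{ZNKT} analyze timers and anti-packets with differential equations. In~\cite{Buffer}, an optimal global timeout is derived for a given loss rate, and the resulting buffer occupancy per node is shown not to depend on the population. These works evaluate particular mechanisms under homogeneous meetings. Theorem~\ref{thm:lower} applies to all in-band mechanisms at once, and Theorem~\ref{thm:upper} to all i.i.d.\ laws on matchings.

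Several papers consider the value of state information. Singh, Kumar and Sundaresan~\cite{SKS} study two-hop relaying when the source does not know the delivery status, and compare it with control under perfect information. Singh \emph{et al.}~\cite{SAKS} obtain an open-loop policy that is asymptotically optimal in a homogeneous fluid limit. Balasubramanian \emph{et al.}~\cite{RAPID} compare an in-band control channel with an instant global one experimentally. Our benchmark receives much less than full state information, namely one signal at the time of delivery, and this signal is already worth a factor $N^{1-o(1)}$.

Knowing when to stop is also central to rumor spreading. Karp \emph{et al.}~\cite{KSSV} show that address-oblivious protocols in the random phone call model need $\Omega(N\log\log N)$ transmissions to inform all $N$ nodes. Two of our tools are standard in distributed computing. Lemma~\ref{lem:swap} rests on the principle that a node learns only through chains of messages~\cite{CM}, and the time reversal used for the acknowledgement is familiar from the analysis of rumor spreading~\cite{CLP}.

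To our knowledge, the surge construction gives the first polynomial separation between ideal removal and all in-band policies, and two-hop timeouts give the first guarantee with the matching exponent.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have determined the worst-case energy cost of giving up BWAR's ideal duplicate removal, for a lone packet under i.i.d.\ matchings. With a sufficiently large constant factor allowed in delay, it is $N^{1-1/\lfloor H/2\rfloor}$ on $H$-hop networks, up to logarithmic factors. No tuning of timeouts, and no amount of control traffic between nodes that meet, can remove it.

Some questions remain. First, the lower bound uses encounters that are correlated within a slot. It says nothing about the homogeneous cell-partitioned model, and it would be useful to measure how strongly such correlations matter in real traces. Second, for bounded $H$ we have the exact exponent for energy, but only a lower bound and the general $O(N)$ bound for storage. Third, two-hop timeouts use the encounter law, and we have not analyzed a version that learns it or that serves competing packets.

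\begin{thebibliography}{99}

\bibitem{TE} L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Automatic Control}, vol.~37, no.~12, 1992.

\bibitem{BWAR} M.~Alresaini, M.~Sathiamoorthy, B.~Krishnamachari, and M.~J. Neely, ``Backpressure with adaptive redundancy (BWAR),'' arXiv:1108.4063, 2011.

\bibitem{Buffer} ``Buffer occupancy and delivery reliability tradeoffs for epidemic routing,'' arXiv:1601.06345, 2016.

\bibitem{SAKS} C.~Singh, E.~Altman, A.~Kumar, and R.~Sundaresan, ``Optimal forwarding in delay-tolerant networks with multiple destinations,'' \emph{IEEE/ACM Trans. Networking}, 2013.

\bibitem{SW} T.~Spyropoulos, K.~Psounis, and C.~S. Raghavendra, ``Spray and wait: An efficient routing scheme for intermittently connected mobile networks,'' in \emph{Proc. ACM WDTN}, 2005.

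\bibitem{ZNKT} X.~Zhang, G.~Neglia, J.~Kurose, and D.~Towsley, ``Performance modeling of epidemic routing,'' \emph{Computer Networks}, vol.~51, no.~10, 2007.

\bibitem{VB} A.~Vahdat and D.~Becker, ``Epidemic routing for partially connected ad hoc networks,'' Duke University, Tech. Rep., 2000.

\bibitem{SH} B.~Smith and B.~Hassibi, ``Wireless erasure networks with feedback,'' arXiv:0804.4298, 2008.

\bibitem{SmallHaas} T.~Small and Z.~J. Haas, ``Resource and performance tradeoffs in delay-tolerant wireless networks,'' in \emph{Proc. ACM WDTN}, 2005.

\bibitem{SKS} C.~Singh, A.~Kumar, and R.~Sundaresan, ``Delay and energy optimal two-hop relaying in delay tolerant networks,'' in \emph{Proc. WiOpt}, 2010.

\bibitem{RAPID} A.~Balasubramanian, B.~N. Levine, and A.~Venkataramani, ``DTN routing as a resource allocation problem,'' in \emph{Proc. ACM SIGCOMM}, 2007.

\bibitem{KSSV} R.~Karp, C.~Schindelhauer, S.~Shenker, and B.~V\"ocking, ``Randomized rumor spreading,'' in \emph{Proc. IEEE FOCS}, 2000.

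\bibitem{CM} K.~M. Chandy and J.~Misra, ``How processes learn,'' \emph{Distributed Computing}, vol.~1, no.~1, 1986.

\bibitem{CLP} F.~Chierichetti, S.~Lattanzi, and A.~Panconesi, ``Almost tight bounds for rumour spreading with conductance,'' in \emph{Proc. ACM STOC}, 2010.

\end{thebibliography}
\end{document}
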